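\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Disk}{\mathbb{B}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\vv}{{\bf v}}
\newcommand{\nn}{{\bf n}}
\newcommand{\M}{{\bf M}}
\DeclareMathOperator{\ind}{ind}

\title{Closing the duality gap of the Celis-Dennis-Tapia problem
by branching: sharp dimension-free bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

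\begin{document}
\maketitle

\begin{abstract}
The dual Lagrangian bound for the Celis-Dennis-Tapia (CDT) problem, the minimization of a quadratic function over two ellipsoids, may leave a gap $\Gamma>0$. We determine, up to an absolute constant, how much branching on hyperplanes is needed to close it. For every instance, a tree with $O(\eta^{-1/2}\ln(2\kappa/\Gamma))$ leaves reduces the gap to $\eta\Gamma$, and the bound at each leaf uses only two linear cuts. Here $\kappa$ is at most the norm of the objective matrix. Neither the number of variables nor the conditioning of the ellipsoids enters the estimate. We prove a matching lower bound, which also holds for much stronger relaxations at the leaves. Moreover, for almost all instances a finite tree closes the gap exactly. The trees come from polygons which approximate a planar convex set of Lagrange multipliers, and a bisection procedure finds them at the price of one more logarithmic factor.
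\end{abstract}

\section{Introduction}
We consider the problem introduced by Celis, Dennis and Tapia \cite{CDT} (CDT problem):
\begin{equation}\label{eq:cdt}
\begin{array}{ll}
p^\star=\min & f(\x)=\x^\top{\bf Q}\x+{\bf q}^\top\x\\[4pt]
& g(\x)=\x^\top\x-1\le 0\\[4pt]
& h(\x)=\x^\top{\bf A}\x+{\bf a}^\top\x-a_0\le 0,
\end{array}
\end{equation}
where $\x\in\Real^n$, the matrices are symmetric and ${\bf A}$ is positive definite. We write $G=\{g\le0\}$ and $H=\{h\le 0\}$, and we assume throughout that $h$ is negative somewhere in $G$. When convenient, a constant will be added to $f$. For a polyhedron $X$ let
\begin{equation}\label{eq:pX}
\bar p_X=\sup_{\lambda\ge0}\ \min_{\x\in G\cap X}\ f(\x)+\lambda h(\x).
\end{equation}
Then $\bar p=\bar p_{\Real^n}$ is the dual Lagrangian (or Shor) bound, and $\Gamma=p^\star-\bar p$ is the duality gap.

The instances with $\Gamma>0$ are characterized in \cite{AiZhang}. The problem can be solved in polynomial time \cite{Bienstock,CL17,Sakaue}, but by expensive algebraic methods, so that much work has gone into cheaper bounds. The Shor relaxation has been strengthened by second-order cone constraints \cite{BA13,YWAS}, lifted RLT constraints \cite{YangBurer}, Kronecker product constraints \cite{Ans17} and, most recently, the Lorentz separable cone \cite{BA26}. On the primal side, one trust region problem and a line search give a $3/10$ range approximation \cite{ZhangXia}. Our starting point is the work of Consolini and Locatelli \cite{CL21}, who use \eqref{eq:pX} with $X$ defined by one or two supporting hyperplanes of $H$. Two well chosen cuts solve 211 of the 212 hard instances of \cite{BA13}, and the authors ask how to generate instances on which they fail. The alternative to adding valid cuts is to branch. General purpose branch-and-bound solvers are tested in \cite{MND}, and Anstreicher \cite{Ans24} reports excellent results by branching on hyperplanes. To our knowledge, none of these cutting or branching schemes is known to close a prescribed fraction of the gap with a number of subproblems independent of $n$.

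In this paper we keep the bound with two cuts of \cite{CL21}, but we let the cuts come from branching. By a \emph{tree} we mean a finite binary tree with root $\Real^n$, in which each inner node is split by $\ell\le0$ or $\ell\ge0$ for some affine function $\ell$. The tree \emph{proves the bound $t$} if $\bar p_X\ge t$ at each leaf $X$. It does so \emph{with two cuts} if this remains true when only two of the inequalities of each leaf are kept. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that the number of leaves needed, in the worst case, to prove the bound $p^\star-\eta\Gamma$ is
\begin{equation}\label{eq:main}
\Theta\left(\frac{1}{\sqrt\eta}\,\ln\frac{2\kappa}{\Gamma}\right).
\end{equation}
Here $\kappa\in[\Gamma,\|{\bf Q}\|]$ measures the concavity of $f$ between the two solutions of the Lagrangian relaxation. The upper bound holds for all instances, with two cuts, and the lower bound holds for all $\eta\le1/2$ and all values $\kappa/\Gamma\ge5$. In the whole paper the constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We also show that, for almost all instances, a finite tree proves the bound $p^\star$ itself (Theorem~\ref{thm:exact}).

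The proofs use multipliers for which the Lagrangian has one negative eigenvalue. Their role in the CDT problem was recognized by Yuan \cite{Yuan}, see also \cite{ChenYuan}. The closest earlier work is topological. Building on \cite{Agrachev,AL}, Blekherman and Dunbar \cite{BD} consider three quadratic forms with no common zero and a smooth determinantal curve. They show that infeasibility of the three inequalities is certified either by a definite combination or by a loop of combinations with one negative eigenvalue, which surrounds a convex cone. Our Theorem~\ref{thm:convex} is a version of this picture. We give it an elementary proof, since we need it at the level $p^\star$, where both hypotheses may fail. What we add is the conversion of polygonal loops into trees, the estimate \eqref{eq:main}, and finite exactness.

Section~\ref{sec:curves} shows, for any problem with two quadratic constraints, how a closed curve of multipliers gives a tree. Section~\ref{sec:convex} constructs the convex set of multipliers of the CDT problem. Section~\ref{sec:upper} contains the upper bound in \eqref{eq:main} and an algorithm. Section~\ref{sec:exact} deals with exact bounds, and Section~\ref{sec:lower} with the lower bound in \eqref{eq:main}.

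\section{Lower bounds obtained from closed curves of multipliers}
\label{sec:curves}
In this section $f,g,h$ are arbitrary quadratic functions. For $\omega=(\mu,\lambda)\in\Real^2$ let $\Lag_\omega=f+\mu g+\lambda h$, and let $\Omega=\{\mu\ge0,\ \lambda\ge0\}$. Let $\M_t(\omega)$ be the symmetric matrix of order $n+1$ whose quadratic form takes the value $\Lag_\omega(\x)-t$ at $(\x,1)$. In the same way, we identify affine functions on $\Real^n$ with linear forms on $\Real^{n+1}$. The index $\ind\M$ is the number of negative eigenvalues of $\M$. We set
\[
\Adm_t=\{\omega\in\Real^2\ :\ \ind\M_t(\omega)\le1\}.
\]
This set is closed, and it shrinks as $t$ grows. Part ii) of the next lemma is known in essence, see \cite{Yildiran}.

\begin{lemma}\label{lem:basic}
i) If $\omega\in\Adm_t$, $\Lag_{\omega'}\ge t'$ on $\Real^n$ and $\theta\in[0,1]$, then $(1-\theta)\omega+\theta\omega'\in\Adm_{(1-\theta)t+\theta t'}$.

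ii) No line contains five points, in order, such that the first, third and fifth belong to $\Adm_t$ and the other two do not.
\end{lemma}
\begin{proof}
i) Adding a positive semidefinite matrix does not increase the index.

ii) Otherwise, after adding a small positive multiple of the identity, we get five nonsingular matrices $\M^1,\dots,\M^5$ on a line, with indices $i_1,i_3,i_5\le1$ and $i_2,i_4\ge2$. The path $\cos\theta\,\M^1+\sin\theta\,\M^5$, $\theta\in[0,\pi]$, visits positive multiples of these matrices in order, and ends at $-\M^1$. Hence the total variation of the index along it is at least $4+(n+1-i_1)-i_5\ge n+3$. But this variation is at most the sum of the nullities along the path. The sum is at most $n+1$, because the determinant is a nonzero binary form of degree $n+1$.
\end{proof}

\begin{definition}
Let $\omega:[0,k]\to\Omega\cap\Adm_t$ be a closed curve which is affine on each interval $[j-1,j]$, $j=1,\dots,k$. It is a \emph{twisted curve of level $t$ with $k$ edges} if there is a continuous map $\nn:[0,k]\to\Real^{n+1}$ such that $\nn(\theta)^\top\M_t(\omega(\theta))\nn(\theta)<0$ for all $\theta$, and $\nn(k)=-\nn(0)$.
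\end{definition}

\begin{proposition}\label{prop:tree}
A twisted curve of level $t$ with $k$ edges gives a tree with $2k$ leaves and depth $1+\lceil\log_2k\rceil$ which proves the bound $t$ with two cuts.
\end{proposition}
\begin{proof}
Write $\M(\theta)=\M_t(\omega(\theta))$. Since its index is one, $\M(\theta)$ is positive semidefinite on the hyperplane $\y^\top\M(\theta)\nn(\theta)=0$. Therefore, the set where its quadratic form is negative is the union of the open convex cone
\[
N_\theta=\{\y\ :\ \y^\top\M(\theta)\y<0,\ \ \y^\top\M(\theta)\nn(\theta)<0\}
\]
and of its opposite. The cones $N_{j-1}$ and $-N_j$ are disjoint. Indeed, a common point $\y$ would satisfy $\y^\top\M(\theta)\y<0$ on all of $[j-1,j]$, while $\y^\top\M(\theta)\nn(\theta)$ would change sign, and thus vanish, in that interval. By separation, some linear form $\ell_j$ is positive on $N_{j-1}\cup N_j$. Set $\ell_0=-\ell_k$, which is positive on $N_0=-N_k$. For $j=0,\dots,k-1$ the product $\ell_j\ell_{j+1}$ is positive on $\pm N_j$, so that
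\begin{equation}\label{eq:wedge}
\ell_j(\y)\,\ell_{j+1}(\y)\le0\quad\Longrightarrow\quad\y^\top\M(j)\y\ge0 .
\end{equation}
Now branch on $\ell_0$. In one child we have $\ell_0\ge0\ge\ell_k$. At a node with $\ell_i\ge0\ge\ell_j$ and $j>i+1$, branch on $\ell_{\lfloor(i+j)/2\rfloor}$. This binary search ends with $k$ leaves, each having two inequalities $\ell_j\ge0\ge\ell_{j+1}$. The other child of the root is treated in the same way, with reversed signs. If $\x\in G$ satisfies the two inequalities of a leaf and $\omega(j)=(\mu,\lambda)$, then \eqref{eq:wedge} gives $f(\x)+\lambda h(\x)\ge\Lag_{\omega(j)}(\x)\ge t$.
\end{proof}

\begin{remark}
At each leaf the bound $t$ is already given by the Shor relaxation with the single RLT constraint $\ell_j\ell_{j+1}\le0$. Indeed, by the rank-one decomposition of \cite{SturmZhang}, a positive semidefinite matrix which satisfies this linearized constraint is a sum of matrices $\y\y^\top$ with $\ell_j(\y)\ell_{j+1}(\y)\le0$, and \eqref{eq:wedge} applies to each term.
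\end{remark}

\begin{example}\label{ex:1}
The following instance from \cite{BA13} is also the running example of \cite{CL21}:
\[
f=-4x_1^2+2x_1x_2-2x_2^2+x_1+x_2,\qquad g=x_1^2+x_2^2-1,\qquad h=3x_1^2+x_2^2-2 .
\]
Here $\bar p=-4.25$ and $p^\star=-4$. Let $\ell=x_1+x_2$ and $\ell_\pm=\ell+1\pm(x_2-x_1)/\sqrt2$. Then
\[
\Lag_{(2\pm\sqrt2,\;1\mp1/\sqrt2)}+4=\ell\,\ell_\pm,\qquad
\Lag_{(3/2,\;1)}+4=\tfrac12\ell_+\ell_-+\tfrac14\ell^2 .
\]
At every point, two of the three numbers $\ell,\ell_+,\ell_-$ have a nonnegative product. Thus, a triangle of multipliers proves the exact bound $-4$.
\end{example}

\section{A convex set of multipliers for the CDT problem}
\label{sec:convex}
We return to \eqref{eq:cdt} and assume from now on that $\Gamma>0$. We use the S-lemma \cite{PT}: if $\varphi_1,\varphi_2$ are quadratic functions, $\varphi_1$ is negative somewhere, and $\varphi_2\ge0$ wherever $\varphi_1\le0$, then $\varphi_2+\rho\varphi_1\ge0$ everywhere for some $\rho\ge0$. The first result is the condition of \cite{AiZhang}, in the form given in \cite{CL21}. We recall its proof.

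\begin{proposition}\label{prop:AZ}
There are $\bar\mu,\bar\lambda>0$, $\z$ and $\vv\ne{\bf 0}$ such that $L=f+\bar\mu g+\bar\lambda h-\bar p$ is nonnegative, vanishes exactly on the line $\z+\Real\vv$, and
\[
g(\z\pm\vv)=0,\qquad h(\z-\vv)<0<h(\z+\vv).
\]
\end{proposition}
\begin{proof}
By strict feasibility, the supremum defining $\bar p$ is attained at some $\bar\lambda$. Let $W$ be the set of minimizers of $f+\bar\lambda h$ over $G$. The superdifferential of the dual function at $\bar\lambda$ is the convex hull of $h(W)$. Since $\Gamma>0$, no point of $W$ satisfies both $h\le0$ and $\bar\lambda h=0$. Hence $\bar\lambda>0$, and $h$ takes both signs on $W$ without vanishing, so that $W$ is disconnected. The S-lemma gives $\bar\mu\ge0$ with $L\ge0$, and then $W=\{L=0,\ g\le0,\ \bar\mu g=0\}$. As $\{L=0\}$ is an affine subspace, $W$ is disconnected only if $\bar\mu>0$ and this subspace is a line which meets the unit sphere twice.
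\end{proof}

The proof also shows that $\bar\lambda$, and thus the pair $\z\pm\vv$, is unique. Let $\alpha=\vv^\top\vv\le1$ and $\beta=\vv^\top{\bf A}\vv$. Since $L$ is constant in the direction $\vv$, the parameter in \eqref{eq:main} satisfies
\[
\kappa:=-\vv^\top{\bf Q}\vv=\alpha\bar\mu+\beta\bar\lambda\le\|{\bf Q}\| .
\]
Now fix a \emph{target} $\hat p\in(\bar p,p^\star]$ and replace $f$ by $(f-\bar p)/(\hat p-\bar p)$. This divides $\kappa$ by $\hat p-\bar p$ and gives the normalization
\begin{equation}\label{eq:norm}
\bar p=0,\qquad \hat p=1\le p^\star,
\end{equation}
which is used in the rest of this section and in the lemmas and proofs of Sections~\ref{sec:upper} and~\ref{sec:exact}. Set
\[
c=\tfrac12\big(h(\z+\vv)-h(\z-\vv)\big)>0,\qquad U=g/\alpha,\qquad V=(h-\beta U)/c .
\]
Then $U(\z+\xi\vv)=\xi^2-1$ and $V(\z+\xi\vv)=\xi-m_0$, with $|m_0|<1$. In the plane of multipliers we use from now on the affine coordinates $\omega=(\tau,\sigma)$ given by
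\begin{equation}\label{eq:coord}
\Lag_\omega=L-\tau U+\sigma V,\qquad\mbox{that is,}\qquad
\alpha\mu+\beta\lambda=\kappa-\tau,\quad \lambda=\bar\lambda+\sigma/c .
\end{equation}
Thus, the origin is $(\bar\mu,\bar\lambda)$. Distances refer to these coordinates, and $\Disk$ is the closed unit disk. Twisted curves are easy to recognize.

\begin{lemma}\label{lem:twist}
Let $t>0$. Then $\ind\M_t(\omega)\ge1$ for all $\omega$, and $(t/2,0)\notin\Adm_t$. A closed polygonal curve in $\Omega\cap\Adm_t$ which winds once around $(t/2,0)$ is twisted.
\end{lemma}
\begin{proof}
At the vector $\xi(\vv,0)+\xi_0(\z,1)$ the quadratic form of $\M_t(\omega)$ equals
\[
-\tau(\xi^2-\xi_0^2)+\sigma(\xi\xi_0-m_0\xi_0^2)-t\xi_0^2
=b_0(\xi^2+\xi_0^2)+b_1(\xi^2-\xi_0^2)+2b_2\xi\xi_0,
\]
where $2(b_1,b_2)=(t-2\tau+m_0\sigma,\ \sigma)$. Its average at the points $(\pm1,1)$, with weights $(1\pm m_0)/2$, is $-t$. Hence its smallest eigenvalue is negative. At $\omega=(t/2,0)$ it is negative definite. The map $\omega\mapsto(b_1,b_2)$ is an affine bijection which vanishes at $(t/2,0)$, so that the polar angle $\phi$ of $(b_1,b_2)$ changes by $\pm2\pi$ along the curve. The eigenvector $(-\sin\frac\phi2,\cos\frac\phi2)$ of the smallest eigenvalue therefore changes sign, and it provides the map $\nn$.
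\end{proof}

Next, we eliminate the direction $\vv$. Define
\[
u(\x)=\vv^\top\x/\alpha,\qquad w(\x)=\vv^\top\nabla V(\x),\qquad r=u^2-U,\qquad m=uw-V .
\]
When $\x$ is replaced by $\x+\xi\vv$, the value of $u$ increases by $\xi$, while $L,w,r,m$ do not change. The functions $u,w$ are affine, $m$ is quadratic, and $r$ is quadratic and concave. At $\z$ we have $u=0$, $w=r=1$ and $m=m_0$. For $y=(y_1,y_2)\le0$, to be thought of as prescribed values of $(g,h)$, let
\[
F=L(\x)-\bar\mu y_1-\bar\lambda y_2,\qquad
\tilde r=r(\x)+\frac{y_1}{\alpha},\qquad
\tilde m=m(\x)+\frac{y_2-\beta y_1/\alpha}{c}.
\]

\begin{lemma}\label{lem:elim}
If $y\le0$ and $F(\x,y)\le1$, then $w\ge0$, $\tilde r\ge0$ and $\tilde m^2\le\tilde rw^2$.
\end{lemma}
\begin{proof}
The set $C=\{(\x,y):y\le0,\ F<1\}$ is convex. Its subset $C'$ where $w>0$ and $\tilde m^2<\tilde rw^2$ is relatively open and contains $(\z,0)$. If $C'\ne C$, some point of $C\setminus C'$ lies in the closure of $C'$. At this point $\tilde r\ge0$ and $\tilde m^2=\tilde rw^2$, so that some $\xi$ satisfies $\xi^2=\tilde r$ and $\xi w=\tilde m$. Move $\x$ along $\vv$ until $u(\x)=\xi$. Then $U=y_1/\alpha$ and $V=(y_2-\beta y_1/\alpha)/c$, that is, $g(\x)=y_1$ and $h(\x)=y_2$. Thus $\x$ is feasible and $f(\x)=F<1$, against \eqref{eq:norm}. Hence $C'=C$, and the claim follows by taking the closure.
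\end{proof}

For $s\in\Real$ consider the ray $R_s=\{(\tau,2s\tau):\tau>0\}$ and the function $\Phi_s=r-2sm+s^2w^2$. On this ray,
\begin{equation}\label{eq:ray}
\Lag_\omega-1=(L-1+\tau\Phi_s)-\tau(u-sw)^2 .
\end{equation}
The first term is constant along $\vv$, while $u-sw$ can be taken as the coordinate along $\vv$. Therefore,
\begin{equation}\label{eq:interval}
(\tau,2s\tau)\in\Adm_1\quad\Longleftrightarrow\quad L-1+\tau\Phi_s\ge0\ \mbox{ on }\Real^n\qquad(\tau>0).
\end{equation}
In particular, $R_s\cap\Adm_1$ is a closed interval. Evaluating at $\z$ shows that $\tau\ge1/(1-2sm_0+s^2)$ on it.

\begin{lemma}\label{lem:ray}
Every ray $R_s$ meets $\Omega\cap\Adm_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:elim}, $\tilde\Phi_s=\tilde r-2s\tilde m+s^2w^2$ is nonnegative when $y\le0$ and $F\le1$. Put $y_i=-\zeta_i^2$ and apply the S-lemma in the variables $(\x,\zeta_1,\zeta_2)$. We get $\rho\ge0$ such that $\tilde\Phi_s+\rho(F-1)\ge0$ for all $\x$ and all $y\le0$. Since $\tilde\Phi_s=\Phi_s-\theta$ for $y=-\theta(\alpha,\beta)$, we have $\rho>0$. Let $\tau=1/\rho$, and let $\mu,\lambda$ be the multipliers of the point $(\tau,2s\tau)$. By \eqref{eq:coord},
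\[
0\le F-1+\tau\tilde\Phi_s=L-1+\tau\Phi_s-\mu y_1-\lambda y_2\qquad\mbox{for all }\x\mbox{ and all }y\le0 .
\]
This gives $\mu,\lambda\ge0$ and the inequality in \eqref{eq:interval}.
\end{proof}

Let $(\tau(s),2s\tau(s))$ be the first point of $R_s$ in $\Adm_1$. We call it the \emph{exit point} of the ray, and we set
\[
D=\{(\tau,2s\tau)\ :\ s\in\Real,\ 0<\tau<\tau(s)\}.
\]

\begin{theorem}\label{thm:convex}
The set $D$ is open, bounded and convex. Moreover, $[0,1]\times\{0\}\subset\bar D\subset\Omega$, $\partial D\subset\Adm_1$, and $\ind\M_1=2$ on $D$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ray}, $D$ lies in the triangle $\Omega\cap\{\tau\ge0\}$. The inequality in \eqref{eq:interval} is a closed condition on $(s,\tau)$ which fails for $\tau=0$. Hence $\tau(\cdot)$ is lower semicontinuous and $D$ is open. Since $\tau(0)\ge1$, the set $\bar D$ contains $[0,1]\times\{0\}$.

Let $\omega\in\partial D$ be the limit of points $\omega_j\in D\cap R_{s_j}$. Along a subsequence, the exit points $e_j$ of these rays converge to some $e\in\Adm_1$, and $\omega\in[0,e]$. If $\omega$ lies on a ray $R_s$, then it lies between the exit point of $R_s$ and $e$, and so $\omega\in\Adm_1$. If $\omega=0$, then $\omega\in\Adm_1$ because $L\ge0$. In the remaining case $\omega=(0,\sigma)$ with $\sigma\ne0$, and $|s_j|\to\infty$. By \eqref{eq:ray}, $\M_1(e_j)$ is positive semidefinite on the hyperplane $w=u/s_j$ of $\Real^{n+1}$. Hence $\M_1(e)$ is positive semidefinite on the hyperplane $w=0$. Now $w\ge0$ on $\{L\le1\}$, a set which is symmetric about $\z$, and this implies
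\begin{equation}\label{eq:w}
(w-1)^2\le L\quad\mbox{on }\Real^n .
\end{equation}
Thus $L-1\ge w(w-2)$, and $\M_1(0)$ is positive semidefinite on the same hyperplane. So is the convex combination $\M_1(\omega)$, and again $\omega\in\Adm_1$.

Suppose that a segment with endpoints in $D$ is not contained in $D$. As $D$ is open and bounded, the line through it contains five points which lie alternately in $\partial D$ and in $D$, starting with $\partial D$. Since $D\cap\Adm_1=\emptyset$, this contradicts Lemma~\ref{lem:basic} ii). Hence $D$ is convex.

Finally, Lemma~\ref{lem:basic} i), with $\Lag_0=L\ge0$, gives
\begin{equation}\label{eq:scale}
\theta e\in\Adm_\theta\qquad\mbox{for all }e\in\partial D,\ \theta\in[0,1].
\end{equation}
As $\M_1-\M_\theta$ has rank at most one, $\ind\M_1\le2$ on $D$.
\end{proof}

Since $\tau\le\kappa$ on $\Omega$, the theorem gives $\kappa\ge1$. With the target $p^\star$, this means $\kappa\ge\Gamma$ in the original scale.

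\begin{example}
In Example~\ref{ex:1} take the target $p^\star$. In terms of the multipliers of the unscaled problem and of $\theta=(4-\mu-2\lambda)/2$, the set $D$ is given by $0<\theta<1/2$ and $8\theta(1-\theta)+2(1-\lambda)^2<1$. It is bounded by a segment and an arc of hyperbola. Its two corners are the multipliers of the two optimal solutions, and the triangle of Example~\ref{ex:1} is circumscribed about it.
\end{example}

The next lemma is the reason why no data other than $\kappa/\Gamma$ appear in \eqref{eq:main}.

\begin{lemma}\label{lem:size}
i) If $\omega\in(-\frac1{10},0)+\frac1{20}\Disk$, then $\Lag_\omega\ge-\frac12$ on $\Real^n$.

ii) $D\subset201\kappa\,\Disk$.
\end{lemma}
\begin{proof}
On $\{L\le1\}$, Lemma~\ref{lem:elim} gives $r\ge0$ and $m^2\le rw^2$. By concavity $r(\z+\y)+r(\z-\y)\le2$, so that $r\le2$ on this set. By \eqref{eq:w}, also $|m|\le2\sqrt2<3$ there. A univariate quadratic function bounded in absolute value by $b$ on $[-1,1]$ is bounded by $b(1+2\theta^2)$ at any $\theta$. Applying this on the lines through $\z$, and using \eqref{eq:w} again, we obtain on $\Real^n$
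\begin{equation}\label{eq:growth}
|r|\le2(1+2L),\qquad|m|\le3(1+2L),\qquad w^2\le2(1+2L).
\end{equation}

i) Write $20\omega=(-b_1,b_2)$, so that $1\le b_1\le3$ and $|b_2|\le1$. Then
\[
b_1U+b_2V=b_1u^2+b_2uw-b_1r-b_2m\ge-\tfrac14w^2-3|r|-|m|\ge-10(1+2L).
\]
Dividing by 20 and adding $L$ gives the claim.

ii) On $D$ we have $0<\tau\le\kappa$, and it suffices to show that $|\sigma|\le200\kappa$. Both $\lambda$ and $\bar\lambda$ lie in $[0,\kappa/\beta]$, so that $|\sigma|\le c\kappa/\beta$. This settles the case $c\le100\beta$.

Let $c>100\beta$. The minimum of the convex function $h=\beta(u^2-r)+c(uw-m)$ along $\vv$ is a convex function. That is, $\beta r+cm+c^2w^2/(4\beta)$ is concave. Let $L(\z+\y)=1$ and $d=w(\z+\y)-1$. Comparing the average of this function at $\z\pm\y$ with its value at $\z$, we get $c^2d^2/(4\beta)\le\beta+4c$, and thus $d^2\le1/4$. Hence $(w-1)^2\le L/4$ everywhere. Since $w^2\ge\frac13-\frac12(w-1)^2$, it follows that
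\[
w^2+\tfrac14(L-1)\ge\tfrac1{12}+\tfrac18L\ge\tfrac1{16}(1+2L).
\]
For $|s|\ge100$, \eqref{eq:growth} now gives
\[
\Phi_s+\tfrac{s^2}{4}(L-1)\ge\left(\tfrac{s^2}{16}-6|s|-2\right)(1+2L)\ge0 .
\]
By \eqref{eq:interval}, $\tau(s)\le4/s^2$, and $|\sigma|\le8/|s|\le\kappa$ on $D\cap R_s$. For $|s|\le100$ we have $|\sigma|=2|s|\tau\le200\kappa$.
\end{proof}

\section{Bound improvement through branching}
\label{sec:upper}
The border of $D$ lies in $\Omega\cap\Adm_1$ and winds once around $(1/2,0)$. It remains to replace it by a polygon with few edges. The exponent $1/2$ in the next lemma is classical \cite{Dudley,Rote}. What we need in addition is the logarithmic dependence on the diameter, with the origin allowed to lie on the border. We denote by $\Sigma_K$ the support function of a set $K$.

\begin{lemma}\label{lem:polygon}
Let $K\subset\Lambda\Disk$ be compact and convex, with $0\in K$ and $\Lambda\ge1$, and let $0<\delta\le1$. There are $O(\delta^{-1/2}\ln(2\Lambda))$ points of $\partial K$ whose convex hull $P$ satisfies
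\begin{equation}\label{eq:support}
\Sigma_P(\nu)\ge(1-\delta)\Sigma_K(\nu)-\delta\qquad\mbox{for all unit vectors }\nu .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma$ be the gauge of $K+\Disk$, and let $\epsilon=1/(\Lambda+1)$. The function $\gamma$ is convex and 1-Lipschitz, and it takes values in $[\epsilon,\sqrt2]$ on the border of the square $[-1,1]^2$. Split each side of the square at a minimizer of $\gamma$. On each of the resulting segments, suitably oriented, $\gamma$ is a convex nondecreasing function of the arc length. Subdivide the segment into intervals of length at most $\sqrt\delta$, inside which each of the monotone functions $\gamma$ and $\gamma'+\epsilon$ grows by a factor of at most $1+\sqrt\delta$. Both functions take values in $[\epsilon,2]$, so that $O(\delta^{-1/2}\ln(2\Lambda))$ points suffice. On one such interval $[a,b]$, the linear interpolant exceeds $\gamma$ by at most
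\[
\tfrac14(b-a)\big(\gamma'(b^-)-\gamma'(a^+)\big)
\le\tfrac14\sqrt\delta\,(b-a)\big(\gamma'(a^+)+\epsilon\big)
\le\tfrac14\sqrt\delta\,\big(\gamma(b)-\gamma(a)+\epsilon\sqrt\delta\big)\le\delta\gamma(a).
\]
Hence the convex hull $P'$ of the points $\omega/\gamma(\omega)$, where $\omega$ runs over the subdivision points, has gauge at most $(1+\delta)\gamma$, and it contains $(1-\delta)(K+\Disk)$. Each of these points is the sum of a point of $\partial K$ and a point of $\Disk$. Let $P$ be the convex hull of the first summands. Then $\Sigma_P+1\ge\Sigma_{P'}\ge(1-\delta)(\Sigma_K+1)$ on unit vectors.
\end{proof}

Given $\eta\in(0,1)$, set
\[
\delta=\eta/31,\qquad T(\omega)=(1-20\delta)\,\omega+20\delta\,(-\tfrac1{10},0).
\]
We call $\omega\in\bar D$ \emph{shallow} if it lies within distance $\delta$ of a point outside $(1-\delta)D$.

\begin{lemma}\label{lem:shallow}
If $\omega$ is shallow, then $T(\omega)\in\Omega\cap\Adm_{1-\eta}$.
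\end{lemma}
\begin{proof}
Both $\omega$ and $(-\frac1{10},0)$ belong to $\Omega$, and so does $T(\omega)$. There is a point $\omega'\in\bar D\setminus(1-\delta)D$ within distance $\delta$ of $\omega$: either $\omega$ itself or a point of the border of $(1-\delta)D$. The segment from $\omega'\in\bar D$ to $\omega'/(1-\delta)\notin D$ meets $\partial D$. Hence $\omega'\in\Adm_{1-\delta}$ by \eqref{eq:scale}. We can write $T(\omega)=(1-20\delta)\omega'+20\delta\omega''$ with $\omega''\in(-\frac1{10},0)+\frac1{20}\Disk$. By Lemmas~\ref{lem:size} i) and~\ref{lem:basic} i), $T(\omega)\in\Adm_t$ for $t=(1-20\delta)(1-\delta)-10\delta\ge1-\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every CDT instance with $\Gamma>0$ and every $\eta\in(0,1)$, there is a tree with
\[
O\left(\frac1{\sqrt\eta}\,\ln\frac{2\kappa}{\Gamma}\right)
\]
leaves which proves the bound $p^\star-\eta\Gamma$ with two cuts. Its depth is logarithmic in the number of leaves.
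\end{theorem}
\begin{proof}
Normalize with the target $p^\star$. By Lemma~\ref{lem:size} ii), we can apply Lemma~\ref{lem:polygon} with $K=\bar D$ and $\Lambda=201\kappa$. Add the points $0$ and $(\tau(0),0)$ to those generating $P$, which preserves \eqref{eq:support}. We claim that
\begin{equation}\label{eq:allshallow}
\mbox{all points of }\bar D\setminus int(P)\mbox{ are shallow.}
\end{equation}
Indeed, for such a point $\omega$ there is a unit vector $\nu$ with $\nu^\top\omega\ge\Sigma_P(\nu)$. By \eqref{eq:support}, $\omega+\delta\nu$ does not belong to the open set $(1-\delta)D$.

Let $t=1-\eta$. By Lemma~\ref{lem:shallow}, the border of $T(P)$ lies in $\Omega\cap\Adm_t$. The polygon $T(P)$ contains $[-2\delta,1-22\delta]\times\{0\}$, and thus the point $(t/2,0)$. This point is not in $\Adm_t$, so it is interior to $T(P)$. By Lemma~\ref{lem:twist} the border of $T(P)$ is twisted, and Proposition~\ref{prop:tree} gives the tree.
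\end{proof}

Since $\sqrt\Gamma\ln(2\kappa/\Gamma)=O(\sqrt\kappa)$, an absolute error $\varepsilon<\Gamma$ is reached with $O(\sqrt{\|{\bf Q}\|/\varepsilon})$ leaves, whatever $n$, ${\bf q}$ and the second ellipsoid are. For small gaps the theorem is much stronger than this: $O(\ln(2\|{\bf Q}\|/\Gamma))$ leaves halve the gap.

\subsection{An algorithm for the construction of the tree}
The polygon can be found by a binary search through the rays. For $|\phi|<\pi/2$ let $e(\phi)$ be the exit point of the ray with direction $(\cos\phi,\sin\phi)$, and let $e(\pm\pi/2)=0$. Algorithm~\ref{algo:1} receives a target, for instance the value of the best known feasible solution. Its steps only involve matrix pencils of order $n+1$ in one parameter. By \eqref{eq:interval}, an exit point is an endpoint of the interval where a pencil is positive semidefinite. The test in the loop concerns the index of a pencil, which can only change at its generalized eigenvalues. Each cut is then obtained by separating two convex quadratic cones.

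\begin{algorithm}[ht]
\caption{Binary search for a twisted curve.}
\label{algo:1}
\textbf{Input:} $\hat p>\bar p$, $\eta\in(0,1)$
\begin{algorithmic}[1]
\STATE Compute $\bar\mu,\bar\lambda,\z,\vv$, and scale the problem so that $\bar p=0$ and $\hat p=1$
\STATE Set $I=\{-\pi/2,0,\pi/2\}$ and compute $e(0)$
\WHILE{$T([e(\phi),e(\phi')])\not\subset\Adm_{1-\eta}$ for two consecutive elements $\phi,\phi'$ of $I$}
\STATE Add $(\phi+\phi')/2$ to $I$ and compute its exit point
\ENDWHILE
\RETURN the tree of the closed curve with vertices $T(e(\phi))$, $\phi\in I$
\end{algorithmic}
The algorithm fails if one of the rays does not meet $\Omega\cap\Adm_1$.
\end{algorithm}

\begin{proposition}\label{prop:algo}
i) For any target, a tree returned by Algorithm~\ref{algo:1} proves the bound $\hat p-\eta(\hat p-\bar p)$ with two cuts.

ii) Let $\hat p\le p^\star$ and $\chi=\kappa/(\hat p-\bar p)$. Then the algorithm returns a tree after $O\big(\eta^{-1/2}\ln(2\chi)\ln(2\chi/\eta)\big)$ iterations.
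\end{proposition}
\begin{proof}
i) Neither Lemma~\ref{lem:twist} nor the inequality $\tau(0)\ge1$ uses $\hat p\le p^\star$. Let $t=1-\eta$. The two initial edges contain $(t/2,0)$ and are therefore split. The final curve lies in $\Omega\cap\Adm_t$. It consists of an arc in $\sigma<0$ and an arc in $\sigma>0$, which join two points of the axis on opposite sides of $(t/2,0)$. Hence it is twisted.

ii) By Lemma~\ref{lem:ray} the algorithm does not fail. Let $P$ be the polygon in the proof of Theorem~\ref{thm:upper}, built for the target $\hat p$. Let $k$ be its number of vertices and $\Lambda=201\chi$. Suppose that $-\pi/2<\phi<\phi'<\pi/2$ and that no vertex of $P$ lies in the open sector between these angles. Then the part of $P$ in the closed sector lies in the triangle with vertices $0,e(\phi),e(\phi')$. Thus the chord $[e(\phi),e(\phi')]$ misses $int(P)$, and it is not split, by \eqref{eq:allshallow} and Lemma~\ref{lem:shallow}. It follows that at most $k+2$ intervals of each dyadic length are split.

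Moreover, each point of a chord lies within distance $\Lambda(\phi'-\phi)$ of a point outside $D$. To see this, rotate the longer of the vectors $e(\phi),e(\phi')$ onto the ray of the shorter one, and take the same convex combination. Hence no interval shorter than $\delta/\Lambda$ is split, and only $O(\ln(2\chi/\eta))$ lengths occur.
\end{proof}

If the algorithm fails or exceeds this number of iterations, we learn that $\hat p>p^\star$. Thus, it can also be used within a bisection on the target over $(\bar p,\bar p+\kappa]$.

\section{Exact bounds through finitely many branchings}
\label{sec:exact}
To close the gap completely we use a polygon circumscribed about $D$. The only obstacles are the points of $\partial D$ at which $\Adm_1$ is pinched. They correspond to optimal solutions with both constraints active.

\begin{assum}\label{assum:nd}
Whenever $\x$ is an optimal solution of \eqref{eq:cdt} with $g(\x)=h(\x)=0$, and $\mu,\lambda\ge0$ are KKT multipliers for it, the matrices ${\bf S}={\bf Q}+\mu{\bf I}+\lambda{\bf A}$ and ${\bf J}^\top{\bf S}^{-1}{\bf J}$ are nonsingular, where ${\bf J}=[\nabla g(\x)\ \ \nabla h(\x)]$.
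\end{assum}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{assum:nd}, a finite tree proves the bound $p^\star$ with two cuts. For any ${\bf Q},{\bf A},{\bf a}$, the assumption holds for almost all $({\bf q},a_0)$.
\end{theorem}
\begin{proof}
Normalize with the target $p^\star$. We first show that each $\omega\in\partial D$ has an open neighborhood $O_\omega$ and a polyhedron $C_\omega\supset D$ such that
\begin{equation}\label{eq:local}
(O_\omega\cap C_\omega)\setminus D\subset\Adm_1 .
\end{equation}
The matrix $\M=\M_1(\omega)$ has index one and is a limit of matrices of index two. Hence its kernel $Z$ is nontrivial. We distinguish two cases.

\emph{Case 1: the homogenizations of $g$ and $h$ have no common zero in $Z\setminus\{{\bf 0}\}$.}
For a direction $d$, let $E_d$ be the quadratic form of $\M_1(\omega+d)-\M$ restricted to $Z$. To first order, it governs the eigenvalues which leave zero when $\omega$ moves along $d$. In particular, if $E_d$ is nonsingular, then $\ind\M_1(\omega+\epsilon d)=1+\ind E_d$ for small $\epsilon>0$. Likewise, since $\partial D\subset\Adm_1$, we have $E_{d_1},E_{d_2}\succeq0$ for the two one-sided unit tangents $d_1,d_2$ of $\partial D$ at $\omega$.

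If $d_1,d_2$ were independent, $E_{d_1+d_2}$ would be positive definite. This is impossible, because $d_1+d_2$ points into $D$. Hence $d_2=-d_1$ and $E_{d_1}=0$. For a direction $d$ pointing into $D$, the form $E_d$ then has no nontrivial zero, and so it is definite. Since the index on $D$ is two, $\dim Z=1$ and $E_d$ is negative. Thus the second smallest eigenvalue of $\M_1$ is simple at $\omega$ and has a nonzero gradient. In a suitable neighborhood $O_\omega$, the set where it is negative is connected. This set meets $D$ and misses $\partial D$, so it lies in $D$. We obtain \eqref{eq:local} with $C_\omega=\Real^2$.

\emph{Case 2: there is such a common zero.}
By the form of $g$, it is a multiple of some $(\x,1)$. Then $g(\x)=h(\x)=0$, $\nabla\Lag_\omega(\x)={\bf 0}$ and $f(\x)=1$, so that Assumption~\ref{assum:nd} applies. For $\omega'$ near $\omega$, let $\psi(\omega')$ be the value of $\Lag_{\omega'}$ at its unique stationary point. The number $\psi-1$ is the Schur complement of ${\bf S}$ in $\M_1$. Hence $\ind{\bf S}=1$, and $\Adm_1=\{\psi\ge1\}$ near $\omega$. With respect to $(\mu,\lambda)$, the gradient of $\psi$ at $\omega$ is $(g(\x),h(\x))=0$, and its Hessian is the nonsingular matrix $-\frac12{\bf J}^\top{\bf S}^{-1}{\bf J}$. Since $\psi=1$ on $\partial D$ near $\omega$, this critical point is a saddle.

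By the Morse lemma, near $\omega$ the set $\{\psi<1\}$ has two components. Their tangent cones are $K$ and $-K$, where $K$ is a pointed closed convex cone with nonempty interior. Each component either lies in $D$ or misses it. As $D$ is convex and $\omega\in\partial D$, exactly one lies in $D$, say the first. Then $C_\omega=\omega+K$ contains $D$ and misses the second component near $\omega$. This proves \eqref{eq:local}.

Now cover $\partial D$ by finitely many sets $O_{\omega_i}$. Choose a convex polygon $P_1$ with $\bar D\subset P_1\subset D\cup\bigcup_iO_{\omega_i}$, and set $P=P_1\cap\Omega\cap\bigcap_iC_{\omega_i}$. The polygon $P$ contains the open set $D$, and $(1/2,0)\in D$. By \eqref{eq:local}, $\partial P\subset\Omega\cap\Adm_1$. Lemma~\ref{lem:twist} and Proposition~\ref{prop:tree} give the tree.

For the last statement, consider the smooth map
\[
(\x,\mu,\lambda)\mapsto({\bf q},a_0)=\big(-2{\bf S}\x-\lambda{\bf a},\ \x^\top{\bf A}\x+{\bf a}^\top\x\big)
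\]
from $\partial G\times\Real^2$ to $\Real^{n+1}$, two manifolds of the same dimension. The preimages of $({\bf q},a_0)$ include all KKT triples with both constraints active. The set where $\det{\bf S}=0$ is null, and so is its image. The kernel of the differential is given by $2{\bf S}\dot\x+{\bf J}(\dot\mu,\dot\lambda)^\top={\bf 0}$ and ${\bf J}^\top\dot\x={\bf 0}$. For nonsingular ${\bf S}$, it is trivial exactly when ${\bf J}^\top{\bf S}^{-1}{\bf J}$ is nonsingular. The claim follows from Sard's theorem.
\end{proof}

\section{Hard instances}
\label{sec:lower}
We now show that Theorem~\ref{thm:upper} is sharp, even for a stronger bound than \eqref{eq:pX}. Let $\tilde p_X$ be the minimum of the linearized objective over
\[
conv\{(\x,\x\x^\top):\x\in G\cap X\}\ \cap\ conv\{(\x,\x\x^\top):\x\in H\cap X\}.
\]
Then $\tilde p_X\ge\bar p_X$. This relaxation implies the Shor relaxation, together with all RLT and SOC-RLT constraints generated by the inequalities of $X$. Those inequalities may come from branching, or they may be valid cuts.

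\begin{theorem}\label{thm:lower}
Let $\chi\ge5$ and let $k,N$ be positive integers. There is a CDT instance with $\kappa/\Gamma=\chi$ such that, whenever $k$ polyhedra with at most $N$ inequalities each cover the optimal solutions, one of them satisfies
\[
\tilde p_X\le p^\star-\Gamma\left(1-(2/\chi)^{1/(4k)}\right)^2 .
\]
Consequently, for each $\eta\in(0,1/2]$ there is an instance with $\kappa/\Gamma=\chi$ on which every tree proving the bound $p^\star-\eta\Gamma$ has at least $\ln(\chi/2)/(8\sqrt\eta)$ leaves.
\end{theorem}
\begin{proof}
Set $\epsilon=\sqrt{5/\chi}$, $m_0=\sqrt{1-\epsilon^2}$, $\Delta=\ln(\chi/2)/(4k)$ and
\[
s_i=m_0-\epsilon\sinh(i\Delta),\qquad i=0,\dots,2k .
\]
As $\epsilon\sinh(2k\Delta)\le\frac\epsilon2\sqrt{\chi/2}<1$, all $s_i$ lie in $(-1,m_0]$. The variables are $\x=(s,\y_0,\dots,\y_{2k})$, with $s\in\Real$ and $\y_i\in\Real^{kN+1}$. With $\pi_i=\|\y_i\|^2/(1-s_i^2)$, define
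\[
L=\sum_i\pi_i,\qquad V=s-m_0+\sum_i(m_0-s_i)\pi_i,\qquad h=g+V,\qquad f=L-\frac{3g+2h}{\epsilon^2}.
\]
The function $h$ is strictly convex and negative at the origin. Let $\vv$ be the unit vector of the variable $s$. For $\bar\lambda=2/\epsilon^2$, the minimum of $f+\bar\lambda h$ over $G$ is zero. It is attained exactly at $\pm\vv$, where $h=\pm1-m_0$ has opposite signs. Hence $\bar p=0$ and $\kappa=5/\epsilon^2=\chi$.

Let $\rho(b)=(b-m_0)^2+\epsilon^2$. A direct expansion shows that, for all $b\in\Real$,
\begin{equation}\label{eq:identity}
\rho(b)(L-1)-g+2bV=\sum_i(s_i-b)^2\pi_i-(s-b)^2 .
\end{equation}
At a feasible point, the choice $b=s$ gives $\rho(s)(L-1)\ge(1+2s)g-2sh\ge3g+2h$. Since $\rho(s)\ge\epsilon^2$, we get $f\ge1$. Equality holds at the points with $s=s_i$, $\pi_i=1$ and all other blocks zero, where $g=h=0$. Thus $p^\star=\Gamma=1$, and these points are optimal.

Given the polyhedra, choose in each block $\y_i$ a unit vector ${\bf e}_i$ orthogonal to all their normals, of which there are at most $kN$. In the span of $\vv,{\bf e}_0,\dots,{\bf e}_{2k}$, each polyhedron is described by an interval of values of $s$. This span contains the $2k+1$ optimal solutions $s_i\vv+\sqrt{1-s_i^2}\,{\bf e}_i$. Some polyhedron $X$ contains three of them, so that its interval contains $[s_{i+1},s_{i-1}]$ for some $i$ with $0<i<2k$.

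Consider the points $s\vv\pm\sqrt{1-s^2}\,{\bf e}_i$ of $\partial G$. On them $V$ is a quadratic function of $s$ which is negative at $-1$, zero at $s_i$ and positive at $1$. Hence it has opposite signs at $s_{i+1}$ and $s_{i-1}$. Choose $s$ at random among these two values so that $\mathbb{E}V=0$, and choose the sign independently and uniformly. We obtain a distribution on $G\cap X$ with $\mathbb{E}g=\mathbb{E}h=0$.

A distribution on $H\cap X$ has the same moments up to degree two. Indeed, $h(s\vv)<0$ for both values of $s$, so we can rescale the coefficient of ${\bf e}_i$ to obtain $h=0$ at each point. The second moment of this coefficient does not change, since it is determined by $\mathbb{E}h=0$, and the moments which are odd in it remain zero. Therefore, by \eqref{eq:identity} with $b=s_i$,
\[
\tilde p_X\le\mathbb{E}f=\mathbb{E}L=1-\frac{\mathbb{E}(s-s_i)^2}{\rho(s_i)} .
\]
Here $\rho(s_i)=\epsilon^2\cosh^2(i\Delta)$. Integrating $\cosh(i\Delta\pm\theta)\ge e^{-\theta}\cosh(i\Delta)$ over $\theta\in[0,\Delta]$ gives $|s_{i\pm1}-s_i|\ge\epsilon\cosh(i\Delta)(1-e^{-\Delta})$. Hence $\tilde p_X\le1-(1-e^{-\Delta})^2$, which is the first claim.

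For the second claim, let $k=N$ be the largest integer below $\ln(\chi/2)/(8\sqrt\eta)$; if it is zero there is nothing to prove. Then $\Delta>2\sqrt\eta\ge-\ln(1-\sqrt\eta)$, so that $(1-e^{-\Delta})^2>\eta$. A tree with at most $k$ leaves has at most $k$ inequalities in each leaf, and thus it cannot prove the bound.
\end{proof}

The case $k=1$, $N=2$ gives instances on which no choice of two supporting hyperplanes is exact, as asked for in \cite{CL21}.

\section{Conclusions}
Behind the duality gap of the CDT problem there is a planar convex set of multipliers, and polygons which follow its border can be turned into branching trees with two cuts per leaf. This determines the worst-case size of a tree which closes a given fraction of the gap. The size does not depend on the dimension, and it depends only logarithmically on the ratio between curvature and gap. For almost all instances, a finite tree gives the exact optimal value.

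Our statements about Algorithm~\ref{algo:1} refer to exact arithmetic, and we have not tested it numerically. It would be interesting to remove its additional logarithmic factor, and to establish whether the eigenvector rule of \cite{Ans24}, to which our upper bound does not apply, also produces trees of dimension-free size.

\end{document}
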